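\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{Riemannian Dueling Optimization with Individual Feedback:\\ Curvature Changes the Rate Exponent}
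\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian dueling optimization minimizes a function on a manifold from pairwise comparisons. For the Karcher mean of a population, the existing theory uses an oracle that compares the average loss. A single person can only say which of two candidates is nearer to their own ideal point. We determine the optimal accuracy exponent for this individual feedback on $d$-dimensional hyperbolic space of curvature $-1$. Suppose that the population and the starting point lie within a fixed distance $R$ of the mean, and let
\[
p(R)=\max\Big\{2,\ \frac{\pi}{2\Pi(R)}\Big\},
\]
where $\Pi(R)=\arccos(\tanh R)$ is the angle of parallelism. For every $q>p(R)$, one duel from each of $O(d\epsilon^{-q})$ random respondents locates the mean within distance $\epsilon$ with probability $2/3$. For every $q<p(R)$, small $\epsilon$ and $d\ge C\log(1/\epsilon)$, every algorithm needs $\epsilon^{-q}$ respondents, even if each answers $c\log(1/\epsilon)$ adaptive duels. The exponent exceeds $2$ exactly when $R>\log(1+\sqrt2)$ and grows like $\pi e^R/4$, while numerical loss values give the exponent $2$ at every radius. We also show that duels attain the exponent $2$ if a few respondents answer $O(\log(1/\epsilon))$ of them, and that one duel each suffices on every Hadamard manifold of bounded curvature that splits as a product, including the positive definite matrices.
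\end{abstract}

\section{Introduction}

People are often more comfortable choosing between two options than scoring one, and the options are often represented as points of a curved space. \citet{ren2026} combined these two features in the framework of \emph{Riemannian dueling optimization}. Their main convex example is the Karcher mean, which they motivate by feedback from humans who do not know the loss. For a distribution $\mu$ of ideal points on a $d$-dimensional manifold $\M$, this problem reads
\begin{equation}\label{eq:problem}
\min_{x\in\M}\ f(x):=\E_{a\sim\mu}[f_a(x)],\qquad f_a(x):=\tfrac12\dist^2(x,a).
\end{equation}
We write $x^*$ for the minimizer. The oracle of \citet{ren2026} compares $f(x)$ with $f(y)$, so whoever answers must take the whole population into account. A person with ideal point $a$ can only supply
\begin{equation}\label{eq:oracle}
\Q_a(x,y)=2\cdot\one\{f_a(x)>f_a(y)\}-1 .
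\end{equation}
We call \eqref{eq:oracle} \emph{individual feedback}. It is also the natural stochastic version of the dueling oracle, since it compares one random summand of the objective. We ask how many respondents are needed to find $x^*$ within distance $\epsilon$.

In Euclidean space the answer has order $\epsilon^{-2}$, as it does when the ideal points are observed. On a Hadamard manifold, \eqref{eq:problem} is strongly convex and locally smooth, so one might expect curvature to affect only the constant. We prove that it changes the exponent. On hyperbolic space, for a population within distance $R$ of its mean, the best exponent among bounds polynomial in $d$ is
\begin{equation}\label{eq:p}
p(R)=\max\Big\{2,\ \frac{\pi}{2\Pi(R)}\Big\},\qquad \Pi(R)=\arccos(\tanh R)=2\arctan(e^{-R}).
\end{equation}
Here $\Pi$ is Lobachevsky's angle of parallelism. The exponent equals $2$ up to $R_0:=\log(1+\sqrt2)\approx0.88$. At $R=1,2,3$ it is about $2.2$, $5.8$ and $15.8$.

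\subsection{Review of Dueling Optimization and Related Estimation Problems}

Convex optimization from comparisons was studied by \citet{jamieson2012} and \citet{saha2021}, among others. For a deterministic smooth convex objective on $\R^d$, comparisons are now known to attain the accelerated rate available with function values \citep{richtarik2026,lobanov2026}. On manifolds, \citet{ren2026} give a linearly convergent method for strongly convex objectives. These results concern comparisons of the objective itself.

Negative curvature is known to make first-order optimization harder \citep{hamilton2021,criscitiello2023}. For example, the dimension-free deterministic complexity for Lipschitz convex functions on hyperbolic space is the Euclidean one multiplied by a factor of order $1+R$ \citep{criscitiello2026,wu2026}. At a fixed radius, these lower bounds leave the exponent of the accuracy unchanged.

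The ideal point model is due to \citet{coombs1950}. \citet{massimino2021} locate one Euclidean ideal point from many comparisons. The closest model to ours is that of \citet{tatli2024}, who study what one comparison per user reveals about a Euclidean population. Recovering a distribution from half-space probabilities is also the subject of random coefficient choice models \citep{gautier2013}. We know of no earlier rate for the Karcher mean under \eqref{eq:oracle} on a curved space.

Several of our tools come from elsewhere. Random thresholds are a standard way to estimate a mean from single bits \citep{luo2005}, and our construction on product manifolds parallels the special regressor of \citet{lewbel2000}. Oscillating perturbations are classical in lower bounds for deconvolution \citep{fan1991}. \citet{polyanskiy2017} used complex analysis to find a similar transition from a parametric to a nonparametric exponent in population recovery. Random truncation of a series is taken from \citet{rhee2015}.

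\subsection{Motivating Examples}

{\bf Consensus in a hyperbolic embedding.} Hierarchical data, including users and items of recommender systems, are commonly embedded in hyperbolic space \citep{nickel2017,chamberlain2019}. A platform may want the Karcher mean of an audience whose positions it does not know, while showing each visitor only one or two pairs of items. Our results say how the size of this survey depends on the diversity $R$ of the audience.

{\bf Averaging positive definite matrices.} The Karcher mean experiments of \citet{ren2026} take place on the positive definite matrices with the affine-invariant metric. Under individual feedback, the owner of each matrix reports only which of two proposals is closer to it. This manifold is also nonpositively curved, but it turns out to behave very differently from hyperbolic space.

\subsection{Contributions}

\begin{itemize}
\item We give a stochastic gradient method on hyperbolic space that asks one duel per respondent and needs $O(d\epsilon^{-q})$ respondents, for any fixed $R$ and $q>p(R)$. For $R<R_0$ it needs $O(d\epsilon^{-2})$.
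\item We prove a lower bound of $\epsilon^{-q}$ for every $q<p(R)$, when $\epsilon$ is small and $d\ge C\log(1/\epsilon)$. It covers all randomized adaptive algorithms that ask each respondent at most $c\log(1/\epsilon)$ duels. Since loss values allow the exponent $2$, curvature alone separates comparisons from values by an arbitrarily large power of $1/\epsilon$.
\item We show that both logarithmic restrictions in the lower bound are needed, up to constants. We also show that one duel per respondent attains the exponent $2$ on every product of Hadamard manifolds of bounded curvature.
\end{itemize}
Table~\ref{tab:results} lists the bounds. Above $R_0$, our upper and lower bounds differ by a factor $d$ and an arbitrarily small power of $\epsilon$. We determine the exponent of $\epsilon$, but not the exact dependence on $d$.

\begin{table}[t]
\centering
\caption{Respondents needed for accuracy $\epsilon$, as $\epsilon\to0$. Constants depend on $R$ and $q$. The last two rows assume curvature in $[-1,0]$.}
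\label{tab:results}
\small
\begin{tabular}{llll}
\toprule
Manifold & Feedback per respondent & Respondents & Theorem\\
\midrule
$\Hy^d$, $R<R_0$ & one duel & $O(d\epsilon^{-2})$ & \ref{thm:upper}\\
$\Hy^d$ & one duel & $O(d\epsilon^{-q})$, any $q>p(R)$ & \ref{thm:upper}\\
$\Hy^d$, $d\ge C\log\frac1\epsilon$ & at most $c\log\frac1\epsilon$ duels & $\ge\epsilon^{-q}$, any $q<p(R)$ & \ref{thm:lower}\\
\midrule
$\Hy^d$ & $O(\log\frac1\epsilon)$ duels, $O(1)$ on average & $O(d\epsilon^{-2})$ & \ref{thm:escape}(i)\\
$\Hy^d$ & one duel & $e^{O(d)}\epsilon^{-2}$ & \ref{thm:escape}(ii)\\
Any Hadamard manifold & two loss values & $O(d\epsilon^{-2})$ & \ref{thm:product}(i)\\
Hadamard product & one duel & $O(d\epsilon^{-2})$ & \ref{thm:product}(ii)\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Throughout, $\M$ is a Hadamard manifold of dimension $d\ge2$ with sectional curvature in $[-1,0]$. Any other finite curvature bound reduces to this one by rescaling distances. We write $\Exp$ and $\Log$ for the exponential map and its inverse, and $B(x,\rho)$ for a closed ball. Hessian comparison gives
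\begin{equation}\label{eq:hess}
\grad f_a(x)=-\Log_x a,\qquad I\preceq\Hess f_a(x)\preceq(1+\dist(x,a))I .
\end{equation}
In particular, $f$ is geodesically $1$-strongly convex and $x^*$ is unique.

\begin{assumption}\label{as:R}
The algorithm is given $R>0$ and a point $x_0$. Both $x_0$ and the support of $\mu$ lie in $B(x^*,R)$.
\end{assumption}

\begin{definition}[Respondent complexity]
An algorithm has $N$ respondents, whose ideal points are drawn independently from $\mu$ and remain hidden. It may put any pair of points of $\M$ to any respondent, adaptively and in any order, but asks each respondent at most $m$ duels \eqref{eq:oracle}. Let $N_m(\epsilon)$ be the least $N$ for which some randomized algorithm returns $\hat x$ with
\[
\mathbb P\big(\dist(\hat x,x^*)\le\epsilon\big)\ge\tfrac23
\]
for every $\mu$ satisfying Assumption~\ref{as:R}.
\end{definition}

Let $\Hy^d$ be hyperbolic space of curvature $-1$. For $x,a\in\Hy^d$ at distance $r$, the \emph{Klein coordinate} of $a$ at $x$ is the tangent vector
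\[
k_x(a)=\frac{\tanh r}{r}\Log_x a,\qquad k_x(x)=0 .
\]
It ranges over the open unit ball. With $k=k_x(a)$ and $\sigma=\|k\|$, we have
\begin{equation}\label{eq:log}
\Log_x a=\artanh(\sigma)\,\frac{k}{\sigma}=k\sum_{j\ge0}\frac{\sigma^{2j}}{2j+1}.
\end{equation}
For a unit vector $u$ and $t\in\R$, the hyperbolic law of cosines reads
\begin{equation}\label{eq:cos}
\cosh\dist(\Exp_x(tu),a)=\cosh r\,\big(\cosh t-\langle u,k\rangle\sinh t\big).
\end{equation}
We write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail.

\section{Riemannian Dueling Stochastic Gradient Method}\label{sec:method}

In this section $\M=\Hy^d$. We first describe exactly what one duel reveals.

\begin{lemma}\label{lem:half}
Fix $x\in\Hy^d$.
\begin{itemize}
\item[(i)] For a unit vector $u$, $\tau\in\R$ and $\nu>0$, we have $\Q_a\big(\Exp_x((\tau-\nu)u),\Exp_x((\tau+\nu)u)\big)=1$ if and only if $\langle u,k_x(a)\rangle>\tanh\tau$.
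\item[(ii)] For any $y,y'$ there is an affine function $\ell$, independent of $a$, such that $\Q_a(y,y')=1$ if and only if $\ell(k_x(a))>0$.
\end{itemize}
\end{lemma}

\begin{remark}
The estimator of \citet{ren2026} uses $\tau=0$. Under individual feedback, its mean is then a multiple of the gradient of $\E\dist(x,a)$. It therefore points towards the geometric median rather than the Karcher mean. Recovering the length of $\Log_xa$ requires duels away from $x$.
\end{remark}

Suppose that $\|k_x(a)\|\le s<1$ on the support of $\mu$. For a weight $\omega:(0,\infty)\to\R$, define
\[
A_s(\omega)=\int_0^\infty|\omega(t)|\,(1+t/s)\,e^{-t^2/(4s^2)}\,dt .
\]
Assume $0<A_s(\omega)<\infty$, and let $w$ be this integrand divided by $A_s(\omega)$. Draw $t$ from the density $w$ and, independently, a standard Gaussian vector $g\in\mathrm T_x\M$. Our estimator is
\begin{equation}\label{eq:V}
V=\frac{\omega(t)}{w(t)}\,\one\{\langle g,k_x(a)\rangle>t\}\,g .
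\end{equation}
If $t\ge s\|g\|$, the indicator is zero. Otherwise it is the answer to the duel in Lemma~\ref{lem:half}(i) with $u=g/\|g\|$ and $\tanh\tau=t/\|g\|$.

\begin{lemma}\label{lem:moments}
Let $k=k_x(a)$ and $\sigma=\|k\|\le s$. If $\sigma=0$ then $V=0$. Otherwise
\[
\E[V\mid a]=\frac k\sigma\int_0^\infty\omega(t)\varphi(t/\sigma)\,dt,\qquad \E[\|V\|^2\mid a]\le d\,A_s(\omega)^2 .
\]
\end{lemma}

By \eqref{eq:log}, the integral should approximate $\artanh\sigma$. The next lemma gives the trade-off between the error of this approximation and the variance.

\begin{lemma}\label{lem:weight}
Let $0<s<1$, $0<\beta<\arccos s$ and $\pi/4<\beta_1<\pi/2$, with $\beta\le\beta_1$. There is $C=C(s,\beta,\beta_1)$ such that, for every $b\in(0,1]$, some weight $\omega$ satisfies
\[
\sup_{0<\sigma\le s}\Big|\int_0^\infty\omega(t)\varphi(t/\sigma)\,dt-\artanh\sigma\Big|\le b,
\qquad A_s(\omega)\le C\,b^{\,1-\beta_1/\beta}.
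\]
\end{lemma}

The weight is given by an explicit integral and does not depend on $d$. Algorithm~\ref{alg} inserts an estimator of $\Log_xa$ into projected Riemannian stochastic gradient descent \citep{bonnabel2013,zhang2016}.

\begin{algorithm}[t]
\caption{Riemannian Dueling Stochastic Gradient Descent (\textbf{RDSGD})}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} center $z_0$, radius $\rho$, number of steps $n$, estimator $V$
\FOR{$j=0,\dots,n-1$}
\STATE Recruit a new respondent and form $V_j$ at the point $z_j$
\STATE Let $z_{j+1}$ be the projection of $\Exp_{z_j}\big(\frac{2}{j+2}V_j\big)$ onto $B(z_0,\rho)$
\ENDFOR
\STATE \textbf{Return} $z_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\M=\Hy^d$ and fix $R>0$ and $q>p(R)$. Two consecutive runs of RDSGD with estimators of the form \eqref{eq:V} give
\[
N_1(\epsilon)\le C\,d\,\epsilon^{-q}\qquad\text{for all } d\ge2,\ 0<\epsilon\le1,
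\]
where $C$ depends only on $R$ and $q$. If $R<R_0$, this also holds with $q=2$.
\end{theorem}

\begin{remark}[Origin of the exponent]\label{rem:strips}
Put $s=\tanh R$ and substitute $\sigma=s\sech\xi$. The target $\artanh(s\sech\xi)$ first becomes singular at $\xi=\pm i\Pi(R)$. The density of $N(0,\sigma^2)$, divided by the square root of the density of $N(0,s^2)$, remains square integrable for $|\operatorname{Im}\xi|<\pi/4$. An oscillation of frequency $\lambda$ in the distribution of $\xi$ should thus move the mean by about $e^{-\lambda\Pi(R)}$ and the answers by about $e^{-\lambda\pi/4}$. The exponent $\pi/(2\Pi(R))$ is twice the ratio of the widths of the two strips.
\end{remark}

\section{Lower Bound for Individual Feedback}\label{sec:lower}

The exponent in Theorem~\ref{thm:upper} cannot be improved by a different estimator, by adaptivity, or by a moderate number of additional duels per person.

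\begin{theorem}\label{thm:lower}
Let $\M=\Hy^d$ and fix $R>0$ and $q<p(R)$. There are $c,C,\epsilon_0>0$, depending only on $R$ and $q$, such that
\[
N_m(\epsilon)\ge\epsilon^{-q}
\qquad\text{whenever}\quad 0<\epsilon\le\epsilon_0,\quad d\ge C\log(1/\epsilon),\quad 1\le m\le c\log(1/\epsilon).
\]
\end{theorem}

The proof builds two populations that are mirror images of each other. In each, the side of the mirror on which a person lies is correlated with a rapidly oscillating function of their distance from an axis. By Lemma~\ref{lem:half}(ii), a few duels reveal only a few linear projections of the Klein coordinate. In high dimension these carry very little information about the oscillation.

Taking $d=\lceil C\log(1/\epsilon)\rceil$ in Theorem~\ref{thm:lower} and combining with Theorem~\ref{thm:upper} identifies the exponent.

\begin{corollary}\label{cor}
Fix $R>0$ and $m\ge1$. On hyperbolic space, $p(R)$ is the infimum of those $q$ for which $N_m(\epsilon)\le\mathrm{poly}(d)\,\epsilon^{-q}$ holds for all $d\ge2$ and $0<\epsilon\le1$.
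\end{corollary}

\section{Recovering the Euclidean Exponent}\label{sec:recover}

We first show that the conditions on $m$ and $d$ in Theorem~\ref{thm:lower} have the right order.

\begin{theorem}\label{thm:escape}
Let $\M=\Hy^d$ and fix $R>0$. There is $C=C(R)$ such that, for all $d\ge2$ and $0<\epsilon\le1/2$:
\begin{itemize}
\item[(i)] $N_m(\epsilon)\le Cd\epsilon^{-2}$ for $m\ge C\log(1/\epsilon)$, by an algorithm that asks each respondent at most $C$ duels in expectation;
\item[(ii)] $N_1(\epsilon)\le e^{Cd}\epsilon^{-2}$.
\end{itemize}
\end{theorem}

For $R>R_0$ and $d\ge C\log(1/\epsilon)$ polylogarithmic in $1/\epsilon$, a survey with occasional long interviews is therefore polynomially cheaper than any survey made of interviews of bounded length.

The next result shows that the obstruction needs both the comparison oracle and the particular geometry.

\begin{theorem}\label{thm:product}
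Let $\M$ be a Hadamard manifold with curvature in $[-1,0]$, and let $0<\epsilon\le R$. In each of the following cases, $O\big((1+R)\,dR^2\epsilon^{-2}\big)$ respondents suffice for accuracy $\epsilon$ with probability $2/3$, with an absolute constant.
\begin{itemize}
\item[(i)] Each respondent reports the values of $f_a$ at two points.
\item[(ii)] Each respondent answers one duel, and $\M=\M_1\times\M_2$ is a Riemannian product with factors of positive dimension.
\end{itemize}
\end{theorem}

Part (i) is the usual two-point gradient estimate \citep{li2023}, and we include it as the benchmark. In part (ii), one factor provides a known offset against which loss differences in the other factor are measured. In general this uses distant queries. If one factor is a line, the duels can be kept at expected distance $O(R)$ from the iterate (Remark~\ref{rem:flat}).

\begin{remark}
For $n\ge2$, the $n\times n$ positive definite matrices with the affine-invariant metric form the product of the matrices of determinant one with a line. Their curvature lies in $[-1/2,0]$, so Theorem~\ref{thm:product}(ii) applies. It also applies to $\Hy^d\times\R$. Thus the populations that are hard in $\Hy^d$ become easy once the candidates may use one additional flat coordinate.
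\end{remark}

\section{Conclusion}

We studied the Karcher mean problem when each comparison comes from one member of the population. On hyperbolic space, the optimal exponent among bounds polynomial in the dimension is $\max\{2,\pi/(2\Pi(R))\}$. Loss values, occasional long interviews, or a product structure each restore the exponent $2$. Our results are theoretical and assume exact answers, and the constants in the hyperbolic bounds may be large. The exact dependence on $d$ above $R_0$ remains open. So does the exponent on other irreducible manifolds, such as the positive definite matrices of determinant one.

\appendix

\section{Some Useful Lemmas}

\begin{lemma}\label{lem:sgd}
Suppose that $x^*\in B(z_0,\rho)$ and that, for all $x\in B(z_0,\rho)$ and all $a$ in the support of $\mu$,
\[
\|\E[V\mid a]-\Log_xa\|\le\epsilon/5,\qquad \E[\|V\|^2\mid a]\le\Sigma .
\]
If $n\ge\max\{1,100(1+2\rho)\Sigma/\epsilon^2\}$, then Algorithm~\ref{alg} returns a point within distance $\epsilon$ of $x^*$ with probability at least $0.9$.
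\end{lemma}

\begin{proof}
Let $r_j=\dist(z_j,x^*)\le2\rho$, $\eta_j=2/(j+2)$, $\zeta=1+2\rho$ and $b=\epsilon/5$. Projection onto a ball is nonexpansive, and $r_j\coth r_j\le\zeta$. The comparison inequality of \citet[Corollary~8]{zhang2016} therefore gives
\[
r_{j+1}^2\le r_j^2-2\eta_j\langle V_j,\Log_{z_j}x^*\rangle+\zeta\eta_j^2\|V_j\|^2 .
\]
Given the past, the mean of $V_j$ is within $b$ of $-\grad f(z_j)$. Strong convexity gives $\langle-\grad f(z_j),\Log_{z_j}x^*\rangle\ge r_j^2$. Since $2br_j\le b^2+r_j^2$, the numbers $e_j=\E r_j^2-b^2$ satisfy
\[
e_{j+1}\le(1-\eta_j)e_j+\zeta\Sigma\eta_j^2 .
\]
As $\eta_0=1$, induction yields $e_n\le4\zeta\Sigma/(n+1)$ for $n\ge1$. Hence $\E r_n^2\le2\epsilon^2/25$, and Markov's inequality completes the proof.
\end{proof}

Let $T_j$ be a sum of $j$ independent variables with density $\frac12\sech(\pi y/2)$, and let $T_0=0$. The classical Fourier transform of this density gives
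\begin{equation}\label{eq:sech}
\E\cos(\xi T_j)=\sech^j\xi\qquad(|\operatorname{Im}\xi|<\pi/2).
\end{equation}
In particular, $\E\cosh(\beta T_j)=(\cos\beta)^{-j}$ for $|\beta|<\pi/2$, and $\E T_j^2=j$. By Fourier inversion,
\begin{equation}\label{eq:positive}
\int_\R\sech^j\xi\,\cos(\lambda\xi)\,d\xi\ge0\qquad(j\ge1,\ \lambda\in\R).
\end{equation}

\begin{lemma}\label{lem:fourier}
Let $s=\cos\theta$ with $0<\theta<\pi/2$, and put $F_\theta(y)=e^{-\theta y}/(1+\pi y)$. For $\lambda\ge0$ and integers $m\ge0$,
\[
\frac1s\int_\R\artanh(s\sech\xi)\,\sech^m\xi\,\cos(\lambda\xi)\,d\xi\ \ge\ \pi F_\theta(\lambda+\sqrt m).
\]
\end{lemma}

\begin{proof}
For $0\le\alpha<\pi/2$, direct differentiation and \eqref{eq:sech} give
\[
\partial_\alpha\artanh(\sin\alpha\sech\xi)=\frac{\cos\alpha\cosh\xi}{\cosh^2\xi-\sin^2\alpha}
=\operatorname{Re}\sech(\xi+i\alpha)=\int_\R\frac{\cos(y\xi)\cosh(y\alpha)}{2\cosh(\pi y/2)}\,dy .
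\]
Integrate from $0$ to $\alpha=\pi/2-\theta$, for which $\sin\alpha=s$. We obtain
\[
\artanh(s\sech\xi)=\int_\R\kappa(y)\cos(y\xi)\,dy,\qquad \kappa(y)=\frac{\sinh(\alpha y)}{2y\cosh(\pi y/2)} .
\]
The inequality $(1-e^{-v})/v\ge1/(1+v)$, with $v=2\alpha|y|\le\pi|y|$, shows that $\kappa(y)\ge\frac\alpha2F_\theta(|y|)$. By \eqref{eq:sech}, the symmetry of $T_m$ and Fourier inversion, the left side of the lemma equals $\frac{2\pi}s\E\kappa(\lambda+T_m)$. The function $F_\theta$ is convex and decreasing on $[0,\infty)$, and $\E|\lambda+T_m|\le\lambda+\sqrt m$. Jensen's inequality and $\alpha\ge s$ finish the proof.
\end{proof}

\section{Proof of Lemmas \ref{lem:half}, \ref{lem:moments} and \ref{lem:weight}}

\subsection{Proof of Lemma \ref{lem:half}}

By \eqref{eq:cos}, the difference of $\cosh\dist(\cdot,a)$ at any two points is $\cosh r>0$ times an affine function of $k$. This proves (ii). For the ordered pair in (i), the affine function is $2\sinh\nu\,(\langle u,k\rangle\cosh\tau-\sinh\tau)$. \qed

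\subsection{Proof of Lemma \ref{lem:moments}}

Choose an orthonormal basis whose first vector is $k/\sigma$. Then
\[
\E\big[g\,\one\{\sigma g_1>t\}\big]=\varphi(t/\sigma)\,k/\sigma,
\]
which gives the mean. With $\tau=t/s\le t/\sigma$,
\[
\E\big[\|g\|^2\one\{\sigma g_1>t\}\big]\le d\,\bar\Phi(\tau)+\tau\varphi(\tau)\le d(1+\tau)^2e^{-\tau^2/2}.
\]
Integrating against $\omega(t)^2/w(t)$ gives $dA_s(\omega)^2$. \qed

\subsection{Proof of Lemma \ref{lem:weight}}

Write $\sigma=s\sech\xi$ with $\xi$ real. Constants depend only on $s,\beta,\beta_1$.

{\bf Step 1: removing high frequencies.} By \eqref{eq:sech}, $\artanh\sigma=\sigma+\sigma^3J(\xi)$, where
\[
J(\xi)=\sum_{j\ge0}\frac{s^{2j}\sech^{2j}\xi}{2j+3}=\int_\R\cos(y\xi)\,\varrho(dy),\qquad
\varrho=\sum_{j\ge0}\frac{s^{2j}}{2j+3}\,\mathrm{Law}(T_{2j}).
\]
Since $s<\cos\beta$,
\[
\int e^{\beta|y|}\,\varrho(dy)\le K:=2\sum_{j\ge0}(s/\cos\beta)^{2j}<\infty .
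\]
Set $\Lambda=\beta^{-1}\log(K/b)$ and $J_\Lambda(\xi)=\int_{|y|\le\Lambda}\cos(y\xi)\,\varrho(dy)$. This function is even and entire. It satisfies $|J-J_\Lambda|\le Ke^{-\beta\Lambda}=b$ on $\R$, and
\begin{equation}\label{eq:strip}
|J_\Lambda(\xi)|\le Ke^{(\beta_1-\beta)\Lambda}=:H\le Cb^{1-\beta_1/\beta}\qquad(|\operatorname{Im}\xi|\le\beta_1).
\end{equation}

{\bf Step 2: Laplace inversion.} The map $\xi\mapsto z=\cosh2\xi$ sends the strip $|\operatorname{Im}\xi|<\pi/2$ onto $\mathbb C\setminus(-\infty,-1]$, identifying only $\xi$ with $-\xi$. Since $J_\Lambda$ is even,
\[
G(z)=\Big(\frac{2s^2}{1+z}\Big)^{3/2}J_\Lambda(\xi)
\]
is holomorphic on this slit plane. For real $\xi$ it equals $\sigma^3J_\Lambda(\xi)$.

Put $c_1=-\cos2\beta_1\in(0,1)$. We have $\operatorname{Re}z=\cosh(2\operatorname{Re}\xi)\cos(2\operatorname{Im}\xi)$, so $\operatorname{Re}z\ge-c_1$ forces $|\operatorname{Im}\xi|\le\beta_1$. By \eqref{eq:strip}, $|G(z)|\le3H|1+z|^{-3/2}$ on this half-plane. Define
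\[
\psi(\theta)=\frac1{2\pi}\int_\R G(-c_1+iy)\,e^{\theta(-c_1+iy)}\,dy\qquad(\theta\ge0).
\]
Then $|\psi(\theta)|\le CHe^{-c_1\theta}$, and $\psi$ is real because $G(\bar z)=\overline{G(z)}$. Fubini's theorem and Cauchy's formula on the half-plane give
\[
\int_0^\infty\psi(\theta)e^{-\theta z}\,d\theta=\frac1{2\pi}\int_\R\frac{G(-c_1+iy)}{z+c_1-iy}\,dy=G(z)\qquad(\operatorname{Re}z>-c_1).
\]

{\bf Step 3: the weight.} With $\theta=t^2/(4s^2)$, set
\[
\omega(t)=2+\sqrt{2\pi}\,\psi(\theta)\,e^{\theta}\,\frac{d\theta}{dt}.
\]
Since $2\cosh^2\xi=1+z$, we have $\varphi(t/\sigma)=(2\pi)^{-1/2}e^{-\theta(1+z)}$. Also $\int_0^\infty2\varphi(t/\sigma)\,dt=\sigma$. Hence
\[
\int_0^\infty\omega(t)\varphi(t/\sigma)\,dt=\sigma+G(z)=\sigma+\sigma^3J_\Lambda(\xi),
\]
which is within $b$ of $\artanh\sigma$. Finally,
\[
A_s(\omega)\le C+\sqrt{2\pi}\int_0^\infty|\psi(\theta)|(1+2\sqrt\theta)\,d\theta\le Cb^{1-\beta_1/\beta}. \qquad\qed
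\]

\section{Proof of Theorem \ref{thm:upper}}

We choose $\rho\in(0,1]$, $\beta<\Pi(R+2\rho)$ and $\beta_1\in(\pi/4,\pi/2)$ with $\beta\le\beta_1$ and $2\beta_1/\beta\le q$.
\begin{itemize}
\item If $R<R_0$, then $\Pi(R+2\rho)>\pi/4$ for small $\rho$. Take $\beta=\beta_1$ strictly between these two numbers. This works for $q=2$.
\item If $R\ge R_0$, then $q>\pi/(2\Pi(R))$. Take $\rho$ small, $\beta$ close to $\Pi(R+2\rho)$, and $\beta_1$ close to $\pi/4$.
\end{itemize}

The first run uses the ball $B(x_0,R)$, which contains $x^*$. Each of its points is within distance $3R$ of every ideal point. Apply Lemma~\ref{lem:weight} with $s=\tanh3R$, $b=\rho/5$ and any admissible pair of angles. By Lemmas~\ref{lem:moments} and~\ref{lem:sgd}, $Cd$ respondents yield a point $x_1$ with $\dist(x_1,x^*)\le\rho$ with probability at least $0.9$.

The second run uses $B(x_1,\rho)$. If the first run succeeded, this ball contains $x^*$, and each of its points is within $R+2\rho$ of every ideal point. Apply Lemma~\ref{lem:weight} with $s=\tanh(R+2\rho)$, $b=\epsilon/5$ and the chosen $\beta,\beta_1$. Lemma~\ref{lem:moments} gives bias at most $\epsilon/5$ and second moment $\Sigma\le Cd\epsilon^{2-2\beta_1/\beta}$. By Lemma~\ref{lem:sgd}, $Cd\epsilon^{-2\beta_1/\beta}\le Cd\epsilon^{-q}$ respondents suffice. Both runs succeed with probability at least $0.8$. \qed

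\section{Proof of Theorem \ref{thm:lower}}

We use Le Cam's two-point method. If two admissible populations have means more than $2\epsilon$ apart, the transcripts of a successful algorithm must be at total variation distance at least $1/3$. For $N$ independent observations, this distance is at most $\sqrt{N\chi^2/2}$, where $\chi^2$ is the chi-square divergence of one observation. We identify $\mathrm T_{x_0}\Hy^d$ with $\R^d$.

\subsection{The case $R\le R_0$}

Let $\epsilon\le R/8$. For $\vartheta=\pm1$, put masses $\frac12(1\pm4\vartheta\epsilon/R)$ on the points $\Exp_{x_0}(\pm\frac R2e_1)$. The mean is $\Exp_{x_0}(2\vartheta\epsilon e_1)$, so Assumption~\ref{as:R} holds. Even when the ideal point is observed, $\chi^2\le86\epsilon^2/R^2$. Hence $N_m(\epsilon)\ge R^2/(400\epsilon^2)$ for all $m$, which proves the claim for $q<2$.

\subsection{The case $R>R_0$}

We may assume $0<q<\pi/(2\Pi(R))$. Choose $0<s_0<\tanh R$ and $\beta<\pi/4$ with $q\arccos s_0<2\beta$. Then choose $\eta\in(0,1)$ so small that
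\begin{equation}\label{eq:eta}
\artanh\sqrt{\eta^2+s_0^2(1+\eta)}+\eta(1+R)\le R,
\end{equation}
and that $s_1:=s_0\sqrt{1-\eta}$ and $\theta_1:=\arccos s_1$ satisfy $q\theta_1<2\beta$. Fix $\theta_2>\theta_1$ with $q\theta_2<2\beta$, and set
\[
\lambda=\theta_2^{-1}\log(1/\epsilon).
\]
We will have $c\le1$ and $C$ large, so that $m\le d-1$.

{\bf Step 1: the populations.} Define a probability density on $\R$ by
\[
W(\xi)=c_m^{-1}\sech^{m+1}\xi,\qquad \sqrt{2\pi/(m+1)}\le c_m\le\pi .
\]
The bounds on the normalizing constant follow from $e^{-\xi^2/2}\le\sech\xi\le1$ and $\int\sech=\pi$. For $\vartheta=\pm1$, draw $(\varsigma,\xi)\in\{\pm1\}\times\R$ as follows. With probability $1/2$, let $\xi=0$ and let $\varsigma$ be uniform. Otherwise use the joint density
\[
\tfrac12W(\xi)\big(1+\vartheta\varsigma\cos(\lambda\xi)\big).
\]
Independently, let $Z$ be standard Gaussian in $\R^{d-1}$, conditioned on the event that $S:=\|Z\|^2/(d-1)$ lies in $[1-\eta,1+\eta]$. Let $\mu_\vartheta$ be the law of the point whose Klein coordinate at $x_0$ is
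\begin{equation}\label{eq:population}
k=\Big(\varsigma\eta,\ \frac{s_0\sech\xi}{\sqrt{d-1}}\,Z\Big).
\end{equation}

{\bf Step 2: the means are separated.} Write $h(v)=\sum_{j\ge0}v^j/(2j+1)$. By \eqref{eq:log} and the symmetry of $Z$, we have $\E_{\mu_\vartheta}\Log_{x_0}a=\vartheta\gamma e_1$, where
\[
\gamma=\frac\eta2\int_\R W(\xi)\cos(\lambda\xi)\,\E\,h\big(\eta^2+s_0^2S\sech^2\xi\big)\,d\xi .
\]
Expand $h(\eta^2+s_0^2S\sech^2\xi)$ in powers of $\sech^2\xi$. The coefficients are summable by \eqref{eq:eta}, and the $j$th is at least $s_1^{2j}/(2j+1)$. By \eqref{eq:positive}, lowering the coefficients can only lower the integral. Lemma~\ref{lem:fourier} then gives
\[
\gamma\ge\frac{\eta}{2c_ms_1}\int_\R\artanh(s_1\sech\xi)\sech^m\xi\cos(\lambda\xi)\,d\xi
\ge\frac\eta2F_{\theta_1}(\lambda+\sqrt m).
\]
Since $\sqrt m\le\sqrt{\log(1/\epsilon)}$, the right side is at least $\epsilon^{\theta_1/\theta_2+o(1)}$ as $\epsilon\to0$, uniformly in $m$ and $d$. Thus $\gamma>(1+R)\epsilon$ for small $\epsilon$.

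On the other hand, $h(\tanh^2r)=r\coth r\le1+r$, so $\gamma\le\eta(1+R)/2$. Let $x_\vartheta^*$ be the mean of $\mu_\vartheta$. Strong convexity gives $\dist(x_0,x^*_\vartheta)\le\gamma$, and \eqref{eq:eta} shows that Assumption~\ref{as:R} holds.

Every ideal point is within $R$ of both $x_0$ and $x_\vartheta^*$, and hence of the whole segment between them. By \eqref{eq:hess},
\[
\dist(x_0,x_\vartheta^*)\ge\gamma/(1+R)>\epsilon .
\]
The population is invariant under the isometry $Z\mapsto-Z$, so its mean lies on the geodesic through $x_0$ in the direction $e_1$. The reflection $k_1\mapsto-k_1$ exchanges $\mu_+$ and $\mu_-$. Consequently $\dist(x_+^*,x_-^*)>2\epsilon$.

{\bf Step 3: reduction to Gaussian observations.} Suppose that there are $N\le\epsilon^{-q}$ respondents. By Lemma~\ref{lem:half}(ii), each answer tests whether an affine function of $k$ is positive. We use this rule to define answers for every $k\in\R^d$, and remove the conditioning on $S$. By the standard chi-square tail bound, this changes the law of the transcript under each hypothesis by at most
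\[
2N e^{-(d-1)\eta^2/8}\le0.01
\]
in total variation, provided $d\ge C\log(1/\epsilon)$ with $C$ large.

Each answer is now determined by the respondent's $\varsigma$ and one linear projection of their vector $\sech(\xi)Z$. For each respondent, orthonormalize the projection directions in the order in which they are asked. Condition on all the pairs $(\varsigma,\xi)$, the algorithm's randomness, and all projections made so far. The inner product of a respondent's $Z$ with a new orthonormal direction is then standard normal.

The transcript can therefore be simulated, without knowing $\vartheta$, from $N$ independent copies of
\[
(\varsigma,Y),\qquad Y=\sech(\xi)\,Z',\quad Z'\sim N(0,I_m).
\]
Whenever a new direction appears for a respondent, the simulation uses the next unused coordinate of that respondent's $Y$. This holds for any interleaving of the interviews.

{\bf Step 4: the observations are close.} Given $\xi$, the density of $Y$ is
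\[
\varphi_\xi(y)=(2\pi)^{-m/2}\cosh^m\xi\;e^{-\|y\|^2\cosh^2(\xi)/2}.
\]
The density of $(\varsigma,Y)$ is thus
\[
P_\vartheta(\varsigma,y)=\frac14\varphi_0(y)+\frac14\int_\R W(\xi)\big(1+\vartheta\varsigma\cos(\lambda\xi)\big)\varphi_\xi(y)\,d\xi\ \ge\ \frac14\varphi_0(y).
\]
Let $I(y)=\int W(\xi)\cos(\lambda\xi)\varphi_\xi(y)\,d\xi$. Then $P_+-P_-=\varsigma I/2$, so $\chi^2(P_+\|P_-)\le2\int I^2/\varphi_0$. Using $2\cosh^2\xi-1=\cosh2\xi$ and evenness in $\xi$,
\[
\frac{I(y)}{\sqrt{\varphi_0(y)}}=\frac{(2\pi)^{-m/4}}{c_m}\int_\R e^{i\lambda\xi}\,\sech\xi\;e^{-\|y\|^2\cosh(2\xi)/4}\,d\xi .
\]
On the strip $0\le\operatorname{Im}\xi\le\beta<\pi/4$, the integrand is holomorphic, and
\[
|\sech\xi|\le\sqrt2\sech(\operatorname{Re}\xi),\qquad \operatorname{Re}\cosh2\xi\ge\cos2\beta>0 .
\]
We may therefore move the contour to $\operatorname{Im}\xi=\beta$. This gives
\[
\frac{|I(y)|}{\sqrt{\varphi_0(y)}}\le\frac{\sqrt2\,\pi}{c_m}\,e^{-\lambda\beta}\,(2\pi)^{-m/4}e^{-\|y\|^2\cos(2\beta)/4}.
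\]
Squaring and integrating over $y\in\R^m$, we find
\[
\chi^2(P_+\|P_-)\le2\pi(m+1)\,(\cos2\beta)^{-m/2}\,\epsilon^{2\beta/\theta_2}.
\]
Since $2\beta/\theta_2>q$, this is at most $\epsilon^q/100$ when $m\le c\log(1/\epsilon)$ and $c$ and $\epsilon$ are small enough.

The two original transcripts are thus within total variation distance $\sqrt{1/200}+0.02<1/3$. By Step 2, no algorithm with $N\le\epsilon^{-q}$ succeeds on both populations. \qed

\section{Proof of Theorem \ref{thm:escape}}

In both parts we run Algorithm~\ref{alg} once on $B(x_0,R)$. Then $\sigma=\|k\|\le s:=\tanh3R$, where $k$ is the Klein coordinate of the respondent at the iterate. By Lemma~\ref{lem:sgd}, it suffices to give estimators with bias at most $\epsilon/5$ and a suitable second moment.

\subsection{Proof of Theorem \ref{thm:escape} Part (i)}

Let $V_0$ be the estimator \eqref{eq:V} with $\omega\equiv2$. By Lemma~\ref{lem:moments}, it has mean $k$ and second moment at most $Cd$.

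Next, draw $t$ from the density $e^{-t}$ and a standard Gaussian $g$, and put $U=4te^t\one\{\langle g,k\rangle>t\}$. This takes one duel, and
\[
\E U=4\int_0^\infty t\,\bar\Phi(t/\sigma)\,dt=\sigma^2,\qquad
\E U^2\le C_0:=16\int_0^\infty t^2e^t\,\bar\Phi(t)\,dt<\infty .
\]
Let $\bar U_1,\bar U_2,\dots$ be averages of $l$ fresh copies of $U$, all from the same respondent. We choose $l=l(R)$ so that $\E\bar U_i^2\le s^4+C_0/l\le s^2$. Draw an independent integer $J\ge0$ with $\mathbb P(J\ge j)=s^j$, and set
\[
V=V_0\sum_{j=0}^{\min\{J,J_0\}}\frac{\bar U_1\cdots\bar U_j}{(2j+1)s^j}.
\]
Given $a$, the factors are independent, so $\E[V\mid a]=k\sum_{j\le J_0}\sigma^{2j}/(2j+1)$. By \eqref{eq:log}, the bias is at most $\epsilon/5$ for some $J_0\le C\log(1/\epsilon)$. The $j$th summand, including the indicator of $J\ge j$, has $L^2$ norm at most $s^{j/2}$. Hence $\E[\|V\|^2\mid a]\le Cd$. The number of duels is at most $1+lJ_0$, and its expectation is at most $1+ls/(1-s)$. \qed

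\subsection{Proof of Theorem \ref{thm:escape} Part (ii)}

Let $u$ be uniform on the unit sphere, with moments $M_j=\E u_1^{2j+2}=\prod_{i=0}^j\frac{2i+1}{d+2i}$. Draw $t$ uniformly from $[0,s]$, and set
\[
V=s\,\omega(t)\,\one\{\langle u,k\rangle>t\}\,u,\qquad \omega(t)=2\sum_{j\ge0}t^{2j}/M_j .
\]
Since $M_j^{-1}\le d\prod_{i=1}^j\frac{d/2+i}{i}$, the binomial series gives
\[
\omega(t)\le2d(1-t^2)^{-d/2-1}\le2d\cosh^{d+2}(3R).
\]
By symmetry, $\E[u\langle u,k\rangle_+^{2j+1}]=\frac12M_j\sigma^{2j}k$. Integrating over $t$ term by term and using \eqref{eq:log}, we get $\E[V\mid a]=\Log_xa$. The estimator takes one duel and has second moment at most $e^{Cd}$. \qed

\section{Proof of Theorem \ref{thm:product}}

We again run Algorithm~\ref{alg} on $B(x_0,R)$, so each iterate $x$ is within $\bar R=3R$ of each ideal point. By Lemma~\ref{lem:sgd}, we need estimators with arbitrarily small bias and second moment $O(d\bar R^2)$.

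\subsection{Proof of Theorem \ref{thm:product} Part (i)}

Let $u$ be a uniformly random vector of signs in an orthonormal basis of $\mathrm T_x\M$. Put
\[
y_\pm=\Exp_x(\pm\nu u),\qquad X=\frac{f_a(y_-)-f_a(y_+)}{2\nu},\qquad v=\Log_xa .
\]
If $\nu\sqrt d\le\bar R$, then \eqref{eq:hess} and Taylor's formula give
\begin{equation}\label{eq:fd}
|X-\langle u,v\rangle|\le\delta:=(1+2\bar R)\nu d/4 .
\end{equation}
Take $\nu$ small enough that $\delta\le\bar R$. Since $\E[uu^\top]=I$, the estimator $V=Xu$ has bias at most $\sqrt d\,\delta$ and second moment at most $4d\bar R^2$. The bias is at most $\epsilon/5$ for small $\nu$. \qed

\subsection{Proof of Theorem \ref{thm:product} Part (ii)}

Write $x=(x_1,x_2)$ and $a=(a_1,a_2)$. We construct an estimator $V^{(1)}$ of $\Log_{x_1}a_1$. Exchanging the factors gives $V^{(2)}$, and we use $V=2V^{(i)}$ with $i$ uniform in $\{1,2\}$.

Define $u,y_\pm,X,v$ as in Part (i), inside $\M_1$. By \eqref{eq:fd} and Hoeffding's lemma,
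\[
|X|\le X_0:=2\sqrt d\,\bar R,\qquad \E e^{|X|/\bar R}\le2e^{3/2}.
\]
Let $\Gamma$ be a unit speed geodesic of $\M_2$ with $\Gamma(0)=x_2$, and put $\phi(t)=\frac12\dist^2(\Gamma(t),a_2)$. We have $\phi'(0)\ge-\bar R$, $\phi''\ge1$ and $\phi'(t)\le\dist(\Gamma(t),a_2)$. Therefore
\begin{equation}\label{eq:ray}
|\phi'(t)-t|\le\bar R\qquad(t\ge0).
\end{equation}

Draw $\tau$ from the density $w(\tau)=e^{-|\tau|/(2\bar R)}/(4\bar R)$. If $|\tau|>2X_0$, return $V^{(1)}=0$. Otherwise fix a large $L$, put $t_\pm=L\pm\nu\tau/L\ge0$, and ask the duel between $(y_-,\Gamma(t_-))$ and $(y_+,\Gamma(t_+))$. Squared distances add over the factors, so the answer is $1$ exactly when
\[
X>\tilde\tau:=\frac{\phi(t_+)-\phi(t_-)}{2\nu}.
\]
By \eqref{eq:ray}, $|\tilde\tau-\tau|\le\iota|\tau|$, where $\iota=\bar R/L\le1/2$. Return
\[
V^{(1)}=\frac{D(\tau)}{w(\tau)}\,u,\qquad D(\tau)=\one\{X>\tilde\tau\}-\one\{\tau<0\}.
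\]
For $\tau\ne0$, the function $D$ vanishes unless $\tau$ has the sign of $X$. On that half-line it equals $\operatorname{sign}X$ for $|\tau|<|X|/(1+\iota)$, and it vanishes for $|\tau|>|X|/(1-\iota)$. Hence $|\int D\,d\tau-X|\le2\iota|X|$. The bias of $V^{(1)}$ is at most $\sqrt d\,(\delta+2\iota X_0)$, which is arbitrarily small for small $\nu$ and large $L$. Finally,
\[
\E\big[\|V^{(1)}\|^2\mid a\big]\le d\,\E\int_0^{2|X|}\frac{d\tau}{w(\tau)}\le8d\bar R^2\,\E e^{|X|/\bar R}\le72\,d\bar R^2 . \qquad\qed
\]

\begin{remark}\label{rem:flat}
If $\M_2=\R$, distant queries are unnecessary. Take the sign vector $u$ in all of $\mathrm T_x\M$, with the last basis vector along the line. Translating both points $y_\pm$ by $\tau u_d$ along the line changes $X$ to exactly $X-\tau$. The translated duel thus reveals $\one\{X>\tau\}$, and the preceding calculation applies with $\iota=0$. This duel takes place within distance $|\tau|+\nu\sqrt d$ of $x$, and $\E|\tau|=6R$.
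\end{remark}

\end{document}
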